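# Testing Sparsity of Discrete Distributions Under Local Privacy and Communication Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $s$-sparse distribution on $k$ symbols can be estimated under $\varepsilon$-local differential privacy (LDP), without shared randomness, from a number of users logarithmic in $k$. We ask how many users are needed to check that the distribution is $s$-sparse. For fixed $s$ and a small fixed distance, the answer is $\Theta((\log k)^{s/(s+1)}/\varepsilon^2)$ with private coins, while public coins remove the dependence on $k$. We also determine the dependence on the distance, and for growing $s$ our bounds are tight up to a power of $\log(s\log k)$. With one-bit messages the answer is $\Theta(\log k/\log\log k)$ for every fixed $s$. The LDP lower bound matches moments under a prior that is fitted to the protocol by a variational principle.

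## 1 Introduction

Local privacy makes distribution estimation on a large domain expensive, and sparsity removes most of the expense. Acharya, Kairouz, Liu and Sun [1] showed that if only $s$ of the $k$ symbols occur, the domain size enters the sample complexity through a factor $\log(k/s)$. Their estimator takes $s$ as an input, and its guarantee assumes that this input is correct. But the server never sees raw data, so it can check the assumption only through privatized messages.

We study the cost of this check. Sparsity does not depend on the names of the symbols, so one might expect the cost to be independent of $k$. For users without shared randomness, it turns out to be a fractional power of $\log k$, with a different exponent for every $s$.

### 1.1 Notations and problem set-up

Let $\triangle_k$ be the set of distributions on $[k]$, and let $\triangle_{k,s}$ consist of those with support size at most $s$. The total variation distance from $p$ to $\triangle_{k,s}$ is
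$$\operatorname{tail}_s(p):=1-\max_{|S|=s}p(S).$$
We call $p$ *$\alpha$-far* if $\operatorname{tail}_s(p)\ge\alpha$. Logarithms are natural unless a base is shown.

There are $n$ users with independent samples $X_i\sim p$. User $i$ passes $X_i$ through a channel $W_i$ with countable output alphabet and sends the result to the server. We write $p^{W_i}$ for the law of this message.

**Local constraints.** The class $\mathcal W_\varepsilon$ of $\varepsilon$-LDP channels is defined by $W(y\mid x)\le e^\varepsilon W(y\mid x')$ for all $x,x',y$. The class $\mathcal W_\ell$ consists of the channels with at most $2^\ell$ outputs.

**Protocols.** All protocols are non-interactive. In a *private-coin* protocol the channels are fixed in advance, may differ between users, and act independently. In a *public-coin* protocol they may depend on a random string known to everyone.

**Sparsity testing.** A tester must accept every $p\in\triangle_{k,s}$ and reject every $\alpha$-far $p\in\triangle_k$, each with probability at least $0.9$. Let $\mathrm{ST}(\alpha,k,s,\mathcal W)$ be the least $n$ for which a private-coin tester with channels in $\mathcal W$ exists.

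### 1.2 Previous results and our contribution

For $\varepsilon\le1$, estimating $p\in\triangle_{k,s}$ to distance $\alpha$ under $\varepsilon$-LDP takes
$$\Theta\left(\frac{s^2\log(k/s)}{\alpha^2\varepsilon^2}\right)\tag{1}$$
users, and one-bit private-coin messages suffice [1, 2]. Testing by learning gives the same upper bound for our problem (Appendix C). Without local constraints, $O(s/\alpha)$ samples suffice on any domain; see [3] for sharper bounds. We know of no earlier lower bound for sparsity testing that grows with $k$ when $s$ is fixed.

**Theorem 1 (LDP).** *Let $L=\log(k/s)$, $\Lambda=\min\{s,\lceil\log(sL)\rceil\}$, and*
$$N=\frac{s^2}{\varepsilon^2}\left[\left(\frac L{\alpha^2}\right)^{\frac s{s+1}}+\frac{L^{\frac{s-1}s}}{\alpha^2}\right].$$
*There is an absolute constant $C$ such that for all $s\ge1$, $k\ge\max\{100s,C\}$, $0<\varepsilon\le1$ and $0<\alpha\le1/(32\Lambda^3)$,*
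$$\frac{N}{C\Lambda^{13}}\le \mathrm{ST}(\alpha,k,s,\mathcal W_\varepsilon)\le C\Lambda^6N.$$
*In particular, for every fixed $s$ the sample complexity is $\Theta(N)$, uniformly in $k$, $\alpha$ and $\varepsilon$.*

Thus, for small fixed $\alpha$ and $\varepsilon=1$, testing for one, two or three symbols takes on the order of $(\log k)^{1/2}$, $(\log k)^{2/3}$ or $(\log k)^{3/4}$ users. Testing is asymptotically cheaper than estimation whenever $s\log s=o(\log\log k)$. Once $s\ge\log\log k$, it costs as much as (1), up to a power of $\Lambda$. With public coins, $\mathrm{poly}(s)/(\alpha^2\varepsilon^2)$ users suffice for every $k$ (Appendix C).

The exponent comes from a birthday problem. In our tester each user privately chooses one of about $\log k$ hash functions. Evidence for $s+1$ distinct symbols appears when $s+1$ users choose the same function, which takes about $(\log k)^{s/(s+1)}$ users. Most of our work is to show that no choice of channels does better, however long the messages are.

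Short messages give a different answer.

**Theorem 2 ($\ell$-bit messages).** *Fix $s\ge1$, $\alpha\in(0,1/2]$ and $\gamma>0$. For all large $k$ and all $\ell\ge1$ with $2^\ell\le(\log k)^{1/(s+1)-\gamma}$,*
$$\mathrm{ST}(\alpha,k,s,\mathcal W_\ell)=\Theta\left(\frac{\log k}{2^\ell\log\log k}\right).$$
*The upper bound is attained by channels that are also $1$-LDP. The lower bound holds for every $\ell$.*

So for fixed $s$, $\alpha$ and $\varepsilon=1$, a tester attaining Theorem 1 needs $\Omega(\log\log k)$ bits per user, although one bit suffices for optimal estimation. Our tester uses $O(\log\log k)$ bits.

We leave open the exact power of $\Lambda$, distances $\alpha>1/(32\Lambda^3)$ under LDP, and non-private messages longer than those in Theorem 2.

**Organization.** Section 1.3 reviews related work. Sections 2 and 3 prove Theorems 1 and 2. The appendices contain two calculations and two simple protocols.

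### 1.3 Related work

Sparse estimation under local constraints is studied in [1, 2, 4]. Support size is a classical subject without such constraints [3, 5, 6, 7], and moment matching and Chebyshev polynomials are standard tools there. Goldreich and Ron [8] test support size when the samples are long strings accessed by queries.

Private and public coins have different power for LDP identity testing [9, 10]. From [9] we take the principle that a private-coin lower bound may choose its prior after seeing the channels. Symmetric functionals under LDP are studied in [11, 12]. The closest lower bound is that of Issartel [12], who matches moments using priors that do not depend on the channels. An argument of that kind also applies to public coins, so it cannot give growth in $k$ for fixed $s$.

The case $s=1$ is analogous to the $\Theta(\sqrt{\log k})$ bound for equality with private-coin simultaneous messages [13, 14, 15]. Our testers borrow from that literature the idea of sampling random coordinates of a code.

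Pinning lemmas [16, 17] and measure decompositions [18, 19] reduce correlations at a small cost in entropy. Lemma 7 below is in this spirit. Its proof uses the relation between maximal correlation and the Hessian of an entropy difference [20]. Lemma 8 is a cumulant expansion of the kind used by Barbour [21]. We bound its remainder by iterating a Poincaré-type inequality, as Fathi [22] does for higher-order Stein kernels.

## 2 Sparsity testing under LDP constraints

Both of our main testers use a fixed family of hash functions.

**Claim 1.** *Let $2\le t\le k$, $B\ge4t^2$ and $M\ge 2t\log k/\log(B/2t^2)$. There are $h_1,\dots,h_M:[k]\to[B]$ such that every set of at most $t$ symbols is mapped injectively by at least half of them.*

*Proof.* A uniformly random function fails on a given $t$-set with probability at most $t^2/(2B)$. More than half of $M$ independent functions fail with probability at most $2^M(t^2/2B)^{M/2}\le k^{-t}$. There are fewer than $k^t$ such sets. ∎

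> **Algorithm 1: Testing sparsity with privately chosen hash functions**
>
> Set $t=s+1$, $B=4t^2$ and $M=\lceil2t\log_2k\rceil$, and fix $h_1,\dots,h_M$ as in Claim 1. Split the users into $t$ groups of size $n_0$.
>
> 1. User $i$ draws $(A_i,J_i)$ uniformly from $[M]\times[B]$. She obtains $Y_i$ by flipping the bit $\mathbf 1\{h_{A_i}(X_i)=J_i\}$ with probability $1/(e^\varepsilon+1)$, and sends $(A_i,J_i,Y_i)$.
> 2. The server sets $\tilde Y_i=((e^\varepsilon+1)Y_i-1)/(e^\varepsilon-1)$. For each group $g$ it computes
> $$\hat q_g(a,j)=\frac{MB}{n_0}\sum_{i\in\text{group }g}\mathbf 1\{(A_i,J_i)=(a,j)\}\,\tilde Y_i.$$
> 3. It sets $\hat D_1=1$ and, for $2\le r\le t$,
> $$\hat D_r=\frac1M\sum_{a=1}^M\ \sum_{j_1,\dots,j_r\text{ distinct}}\ \prod_{g=1}^r\hat q_g(a,j_g).$$
> 4. It rejects if $\hat D_r\ge(\alpha/3)\hat D_{r-1}$ for all $2\le r\le t$, and accepts otherwise.

### 2.1 Upper bounds under LDP constraints

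The algorithm is $\varepsilon$-LDP, since $(A_i,J_i)$ is independent of $X_i$ and $Y_i$ is a randomized response.

Let $P_r$ be the probability that $r$ independent samples from $p$ are distinct, with $P_0=P_1=1$. Let $D_r=\mathbb E\hat D_r$. This is the probability that the samples have distinct images under a random $h_a$, so Claim 1 gives
$$P_r/2\le D_r\le P_r.\tag{2}$$
If $p$ is $s$-sparse, then $P_t=0$. If $p$ is $\alpha$-far, a fresh sample avoids any given $s$ symbols with probability at least $\alpha$, and hence
$$P_r\ge\alpha P_{r-1}\qquad(2\le r\le t).\tag{3}$$

Put $\eta=\alpha/100$. Call $r\in\{2,\dots,t\}$ *regular* if $P_j\ge\eta P_{j-1}$ for all $2\le j<r$. The following lemma is proved in Appendix A.

**Lemma 3.** *Suppose that*
$$n_0\ge\frac{120t^2B^2}{\varepsilon^2}\max\left\{\frac{M^{1-1/s}}{\eta^2},\left(\frac M{\eta^2}\right)^{s/t}\right\}.$$
*Then with probability at least $0.9$, $|\hat D_r-D_r|\le\eta P_{r-1}$ for every regular $r$.*

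Assume that this event occurs. If $p$ is $\alpha$-far, every index is regular, and (2) and (3) give $0.49P_r\le\hat D_r\le1.01P_r$ for all $r$. Hence $\hat D_r\ge0.49\alpha P_{r-1}\ge(\alpha/3)\hat D_{r-1}$, and the server rejects.

If $p$ is $s$-sparse, let $r\ge2$ be the first index with $P_r<(\alpha/20)P_{r-1}$. It exists because $P_1=1$ and $P_t=0$, and all indices up to $r$ are regular. If $r\ge3$, the error in $\hat D_{r-1}$ is at most $\eta P_{r-2}\le P_{r-1}/5$, so $\hat D_{r-1}\ge0.3P_{r-1}$. The last inequality also holds for $r=2$. Therefore
$$\hat D_r<0.06\,\alpha P_{r-1}\le0.2\,\alpha\hat D_{r-1},$$
and the server accepts.

Suppose that $\Lambda=s$. For $k\ge C$ this forces $s\le\sqrt k$, so $\log k\le2L$ and the algorithm uses $tn_0=O(s^6N)$ users. If instead $\Lambda<s$, then $L^{1/s}\le e$, so
$$N=\Theta\left(\frac{s^2L}{\alpha^2\varepsilon^2}\right).\tag{4}$$
In this case testing by learning (Appendix C) uses $O(N)$ users. This proves the upper bound in Theorem 1.

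### 2.2 Lower bound under LDP constraints

Fix a tester with channels $W_1,\dots,W_n\in\mathcal W_\varepsilon$. Merging all but finitely many outputs of each channel preserves privacy and changes the error probabilities by an arbitrarily small amount. So we may assume that the output alphabets $\mathcal Y_i$ are finite and that the error is at most $0.101$. After deleting unused outputs, $\mu_i(y):=\min_xW_i(y\mid x)$ is positive.

Let $\mathcal H$ be the Euclidean space of tuples $v=(v_1,\dots,v_n)$ with $v_i\in\mathbb R^{\mathcal Y_i}$ and $\sum_yv_i(y)=0$, with norm
$$\|v\|^2=\sum_{i}\sum_y\frac{v_i(y)^2}{\mu_i(y)}.$$
Define the affine map $v(p)=(p^{W_i}-W_i(\cdot\mid1))_{i\le n}$. Privacy bounds its $(i,y)$ entry by $(e^\varepsilon-1)\mu_i(y)$ in absolute value, so
$$\|v(p)\|^2\le n(e^\varepsilon-1)^2\le3n\varepsilon^2.\tag{5}$$

For $t\ge2$, a *balanced path* is a $C^1$ map $w:[0,1]\to[0,1]^t$ with the following properties:

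- Each coordinate is monotone, and is positive on $(0,1)$.
- The power sums $\sum_jw_j(\theta)^d$ are constant in $\theta$ for $d=1,\dots,t-1$.
- The total mass $\beta=\sum_jw_j$ is at most $1$.

The main lemma says that for suitably chosen random labels, the tester can hardly detect motion along a balanced path.

**Lemma 4.** *Let $u_*$ and $(u_z)_{z\in\mathcal Z}$ be distributions on $[k]$, with $\mathcal Z$ finite. Suppose that $\mathbb E\|v(u_Z)-\mathbb Ev(u_Z)\|^2\le r^2$ for uniform $Z$, where $r>0$. Let $m>0$ and $\sigma^2=2r^2/m$. Then there is a distribution $\pi$ on $\mathcal Z$ with $\max_z\pi(z)\le e^m/|\mathcal Z|$ for which the following holds.*

*Let $w$ be a balanced path with $\sigma^2w_j(\theta)^2\le1/2$ for all $j,\theta$. Draw $Z_1,\dots,Z_t$ independently from $\pi$ and set*
$$p_\theta=(1-\beta)u_*+\sum_{j=1}^tw_j(\theta)\,u_{Z_j}.$$
*Let $\Phi(\theta)$ be the probability that the tester accepts $p_\theta$, averaged over the $Z_j$. Then*
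$$|\Phi(1)-\Phi(0)|\le\sqrt m\,(4t\sigma^2)^{t/2}\cdot\frac1t\sum_{j=1}^t\left|w_j(1)^t-w_j(0)^t\right|.\tag{6}$$

We apply the lemma once for each term of $N$. In both applications $p_0$ is always $s$-sparse, and $p_1$ is $\alpha$-far with probability at least $0.9$. The left side of (6) is then at least $0.7$. Below, $c$ denotes positive absolute constants.

**The first term.** Here we use one heavy symbol and $s$ light ones. The path is constructed in Appendix B.

**Lemma 5.** *Let $t=s+1$ and $\alpha\le1/(32s^3)$. There is a balanced path with $\beta=1$, $w_1(0)=0$ and $\min_jw_j(1)\ge\alpha$, such that*
$$\frac1t\sum_j|w_j(1)^t-w_j(0)^t|\le2(8s^2\alpha)^s.$$

Assume $k\ge25t^4$. Take $\mathcal Z=[k]$, let $u_z$ be the point mass at $z$, and set $r^2=3n\varepsilon^2$ and $m=\frac12\log k$. Then $\pi(z)\le k^{-1/2}$. So the $Z_j$ are distinct with probability at least $1-t^2/(2\sqrt k)\ge0.9$, and in that case $p_1$ is $\alpha$-far.

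By Lemma 4, either $\sigma^2>1/2$ or
$$0.7\le2\sqrt m\,(4t\sigma^2)^{t/2}(8s^2\alpha)^s.$$
Since $\sigma^2=6n\varepsilon^2/m$, we obtain
$$n\ge\frac c{s^5\varepsilon^2}\min\left\{L,\left(\frac L{\alpha^2}\right)^{s/(s+1)}\right\}.\tag{7}$$

**The second term.** Now let $2\le t\le s$, $k\ge100\max\{s,t^3\}$ and $\alpha\le1/(8t^3)$. Use the path
$$w_j(\theta)=t^2\alpha\left(1-\cos\frac{\pi(\theta+2j)}t\right),\qquad j=1,\dots,t.$$
The sum of a trigonometric polynomial of degree less than $t$ over $t$ equally spaced angles does not depend on their common shift. So the power sums of order less than $t$ are constant. No angle crosses a multiple of $\pi$, so the coordinates are monotone, and the path is balanced. Moreover,
$$\beta=t^3\alpha\le\tfrac18,\qquad w_t(0)=0,\qquad w_j(1)\ge2t^2\alpha\sin^2\frac{\pi}{2t}\ge2\alpha,\qquad w_j\le\bar w:=2t^2\alpha.$$

Let $b=\max\{1,\lfloor s/t^3\rfloor\}$, so that $s/(2t^3)\le b\le s/t$. Let $u_*$ be uniform on $s-(t-1)b$ reserved symbols. Among the other symbols choose $b$ disjoint blocks of size $K=\lfloor(k-s)/b\rfloor$. Our assumptions give $K\ge\max\{99t^3,k/s\}$.

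An element $z\in\mathcal Z=[K]^b$ selects one symbol from each block, and $u_z$ is uniform on the selected symbols. Then $p_0$ is $s$-sparse. For uniform $Z$, the vector $v(u_Z)$ is an average of $b$ independent vectors satisfying (5), so we may take $r^2=3n\varepsilon^2/b$. Set $m=bL/(200t^2)$.

We check that $p_1$ is usually far. Let $A$ count the blocks in which $Z\sim\pi$ agrees with a fixed $z'$. Under the uniform law this count is $\mathrm{Bin}(b,1/K)$. Jensen's inequality and the bound on $\max_z\pi(z)$ give
$$\frac{\log K}{10}\,\mathbb EA\le\log\mathbb EK^{A/10}\le m+bK^{-0.9}.$$
Since $\log K\ge\max\{L,6\}$ and $K^{0.9}\ge60t^2$, we get $\mathbb EA\le b/(10t^2)$. The total number of agreements among all pairs $Z_i,Z_j$ thus has mean at most $b/20$. With probability at least $0.9$ it is at most $b/2$.

In that case $p_1$ has at least $s+b/2$ symbols in its support. Each has mass at least $2\alpha/b$; for a reserved symbol, use $1/(2s)\ge2\alpha/b$. Hence $p_1$ is $\alpha$-far.

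By Lemma 4, either $\sigma^2\bar w^2>1/2$ or $0.7\le\sqrt m\,(4t\sigma^2\bar w^2)^{t/2}$. As $m\le sL$, both cases give $\sigma^2\bar w^2\ge(sL)^{-1/t}/(8t)$. Also
$$\sigma^2=\frac{6n\varepsilon^2}{bm}\le\frac{4800\,t^8n\varepsilon^2}{s^2L}.$$
Therefore
$$n\ge\frac{c\,s\,(sL)^{1-1/t}}{t^{13}\alpha^2\varepsilon^2}.\tag{8}$$

**Combining the bounds.** Since $\Lambda=O(\log k)$, we have $k\ge100(\Lambda+1)^4$ for $k\ge C$. If $\Lambda<s$, apply (8) with $t=\Lambda\ge2$. Then $(sL)^{1/t}\le e$, and (4) gives $n\ge cN/\Lambda^{13}$.

Suppose that $\Lambda=s$, and write $N_1=(L/\alpha^2)^{s/(s+1)}$ and $N_2=L^{1-1/s}/\alpha^2$. For $s\ge2$, (8) with $t=s$ gives
$$n\varepsilon^2\ge cs^{-11}N_2.$$
This also holds for $s=1$. Indeed, compare the point mass $\delta_1$ with $p=(1-\alpha)\delta_1+\alpha\delta_2$. The relative entropy of the messages under $p$ with respect to those under $\delta_1$ is at most $\|v(p)\|^2\le3n\alpha^2\varepsilon^2$, and Pinsker's inequality applies.

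Finally, $N_1^{s+1}=LN_2^s$. So either $N_1\le L$, and (7) gives $n\varepsilon^2\ge cs^{-5}N_1$, or else $N_1\le N_2$. In both cases $n\ge cN/s^{13}$. This proves the lower bound in Theorem 1, given Lemma 4.

We prove Lemma 4 in three steps. Throughout, $\|\nabla^dF\|$ is the Hilbert–Schmidt norm of the $d$th derivative of a polynomial $F$ on $\mathcal H$.

The first step bounds the derivatives of the acceptance probability. Let $g(y)\in[0,1]$ be the probability that the server accepts the messages $y=(y_1,\dots,y_n)$, and put
$$G(v)=\sum_yg(y)\prod_{i=1}^n\big(W_i(y_i\mid1)+v_i(y_i)\big).$$
The tester accepts $p$ with probability $G(v(p))$.

**Lemma 6.** *For every $p\in\triangle_k$ and $d\ge1$, $\|\nabla^dG(v(p))\|^2\le d!$.*

*Proof.* Let $q_i=p^{W_i}$. In the $i$th summand of $\mathcal H$, choose a basis $(f_{i,a})_a$ that is orthogonal in $\mathcal H$ and orthonormal for the inner product $\sum_yf(y)f'(y)/q_i(y)$. Since $q_i\ge\mu_i$, these vectors have norm at least $1$ in $\mathcal H$.

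The derivative of $G$ along $f_{i_1,a_1},\dots,f_{i_d,a_d}$ vanishes unless $i_1,\dots,i_d$ are distinct. When they are distinct, its value at $v(p)$ is
$$\mathbb E\left[g(Y)\prod_{j=1}^d\frac{f_{i_j,a_j}(Y_{i_j})}{q_{i_j}(Y_{i_j})}\right],\qquad Y\sim q_1\otimes\dots\otimes q_n.$$
The distinct products in this expression are orthonormal, and each occurs for $d!$ orderings. By Bessel's inequality the squared derivatives sum to at most $d!\,\mathbb Eg^2\le d!$. Normalizing the basis in $\mathcal H$ can only decrease this sum. ∎

The second step chooses the prior. At a cost of $m$ in min-entropy, it satisfies a form of the Poincaré inequality at scale $\sigma$.

**Lemma 7.** *Let $(x_z)_{z\in\mathcal Z}$ be vectors in $\mathcal H$ whose average squared norm is at most $r^2$, and let $\sigma^2=2r^2/m$. There is a distribution $\pi$ such that $V=x_Z$, with $Z\sim\pi$, satisfies:*

*(a) $\max_z\pi(z)\le e^m/|\mathcal Z|$;*

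*(b) $\mathbb E\|V\|^2\le m\sigma^2$;*

*(c) for every polynomial $F$,*
$$\operatorname{Var}F(V)\le\sum_{j\ge1}\frac{\sigma^{2j}}{j!}\,\mathbb E\|\nabla^jF(V)\|^2.$$

*Proof.* Let $U=V+\sigma\Gamma$, where $\Gamma$ is an independent standard Gaussian vector in $\mathcal H$. Choose $\pi$ to maximize the continuous function
$$J(\pi)=H(Z)-2I(Z;U)-\mathbb E\|V\|^2/\sigma^2.$$
We always have $I(Z;U)\le\mathbb E\|V\|^2/(2\sigma^2)$. Comparison with the uniform distribution therefore gives
$$J(\pi)\ge\log|\mathcal Z|-m.$$
Since $H(Z)\le\log|\mathcal Z|$, this implies (b).

Let $Q$ be the law of $U$, and $Q_z$ its law given $Z=z$. First-order optimality says that
$$-\log\pi(z)-2\,\mathrm{KL}(Q_z\|Q)-\|x_z\|^2/\sigma^2$$
is constant on the support of $\pi$. Averaging shows that the constant is $J(\pi)$. Thus $-\log\pi(z)\ge J(\pi)$, which gives (a).

For (c), let $\mathbb E\varphi(Z)=0$ and perturb $\pi$ to $(1+\delta\varphi)\pi$. The density of $U$ is multiplied by $1+\delta\psi$, where $\psi(U)=\mathbb E[\varphi(Z)\mid U]$ is bounded. The second derivative of $H(Z)$ at $\delta=0$ is $-\mathbb E\varphi^2$. The quantity $I(Z;U)$ is the differential entropy of $U$ minus a constant, so its second derivative is $-\mathbb E\psi^2$. The last term of $J$ is linear in $\pi$. Second-order optimality now gives
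$$\mathbb E\psi^2\le\tfrac12\mathbb E\varphi^2.\tag{9}$$

Gaussian convolution is a bijection on polynomials, so there is a polynomial $f$ with $F(x)=\mathbb Ef(x+\sigma\Gamma)$. Take $\varphi(Z)=F(V)-\mathbb EF(V)$. By (9),
$$\mathbb E\varphi^2=\operatorname{Cov}(f(U),\varphi(Z))=\operatorname{Cov}(f(U),\psi(U))\le\sqrt{\tfrac12\operatorname{Var}f(U)\cdot\mathbb E\varphi^2}.$$
Hence
$$2\operatorname{Var}F(V)\le\operatorname{Var}f(U)=\operatorname{Var}F(V)+\mathbb E\operatorname{Var}(f(U)\mid Z).$$
Parseval's identity for Hermite polynomials gives
$$\operatorname{Var}f(x+\sigma\Gamma)=\sum_{j\ge1}\frac{\sigma^{2j}}{j!}\|\nabla^jF(x)\|^2,$$
and (c) follows. ∎

The third step iterates (c).

**Lemma 8.** *Let $V$ be as in Lemma 7 and let $t\ge2$. There are tensors $\kappa_1,\dots,\kappa_{t-1}$ with the following property. Suppose that $\lambda:=a^2\sigma^2\le1/2$, and that a polynomial $F$ satisfies $\mathbb E\|\nabla^dF(V)\|^2\le a^{2d}d!$ for all $d\ge t$. Then*
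$$\left|\mathbb E\langle V,\nabla F(V)\rangle-\sum_{d=1}^{t-1}\langle\kappa_d,\mathbb E\nabla^dF(V)\rangle\right|\le\sqrt m\,(4t\lambda)^{t/2}.\tag{10}$$
*The tensors do not depend on $F$ or $a$.*

*Proof.* Consider the linear map $Q\mapsto(\mathbb E\nabla^dQ(V))_{1\le d<t}$ on polynomials of degree less than $t$, taken modulo constants. It is a bijection onto tuples of symmetric tensors, because one can solve for the homogeneous parts of $Q$ from the top degree down. We can therefore define the $\kappa_d$ so that the left side of (10) vanishes for all such polynomials.

Given $F$, choose $Q$ of degree less than $t$ so that $\tilde F=F-Q$ has $\mathbb E\nabla^d\tilde F(V)=0$ for $1\le d<t$. The left side of (10) then equals $|\mathbb E\langle V,\nabla\tilde F(V)\rangle|$.

Put $A_d=\sigma^{2d}\,\mathbb E\|\nabla^d\tilde F(V)\|^2$. For $d\ge t$ we have $A_d\le\lambda^dd!$. For $1\le d<t$, apply Lemma 7(c) to each entry of $\nabla^d\tilde F$ and sum over the entries. This gives
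$$A_d\le\sum_{j>d}\frac{A_j}{(j-d)!}\le\sum_{d<j<t}A_j+T,$$
where
$$T:=\sum_{j\ge t}\frac{\lambda^jj!}{(j-t)!}=\frac{t!\,\lambda^t}{(1-\lambda)^{t+1}}\le2^{t+1}t!\,\lambda^t.$$
Downward induction yields $A_d\le2^{t-1-d}T$, so $A_1\le(4t\lambda)^t$. By Cauchy–Schwarz and Lemma 7(b), $|\mathbb E\langle V,\nabla\tilde F(V)\rangle|\le\sqrt{mA_1}$. ∎

*Proof of Lemma 4.* Let $\bar v$ be the uniform average of the vectors $v(u_z)$. Apply Lemma 7 to $x_z=v(u_z)-\bar v$, and put $V_j=x_{Z_j}$. Since $\beta$ is constant,
$$S:=v(p_\theta)=v_0+\sum_jw_j(\theta)V_j$$
for a fixed vector $v_0$. Thus
$$\Phi'(\theta)=\sum_jw_j'(\theta)\,\mathbb E\langle V_j,\nabla G(S)\rangle.$$

Fix $\theta\in(0,1)$ and $j$, and define
$$F(x)=\mathbb E\,G\Big(v_0+w_jx+\sum_{i\ne j}w_iV_i\Big).$$
By independence, $\nabla^dF(V_j)=w_j^d\,\mathbb E[\nabla^dG(S)\mid V_j]$. Lemma 6 and Jensen's inequality show that Lemma 8 applies with $a=w_j$. Dividing (10) by $w_j$ gives
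$$\left|\mathbb E\langle V_j,\nabla G(S)\rangle-\sum_{d=1}^{t-1}w_j^{d-1}\langle\kappa_d,\mathbb E\nabla^dG(S)\rangle\right|\le\sqrt m\,(4t\sigma^2)^{t/2}\,w_j^{t-1}.$$

The inner products $\langle\kappa_d,\mathbb E\nabla^dG(S)\rangle$ do not depend on $j$. On a balanced path, $\sum_jw_j'w_j^{d-1}=0$ for $1\le d<t$. So these terms cancel when we multiply by $w_j'$ and sum over $j$, leaving
$$|\Phi'(\theta)|\le\sqrt m\,(4t\sigma^2)^{t/2}\sum_jw_j^{t-1}|w_j'|.$$
Each $w_j$ is monotone, so integrating over $\theta$ gives (6). ∎

## 3 Sparsity testing under communication constraints

In this section $t=s+1$, and constants may depend on $s$, $\alpha$ and $\gamma$.

### 3.1 Upper bounds under communication constraints

We use fewer hash functions with a larger range, and encode a hash value in the bias of one bit.

Let $b=2^{\ell-1}$ and $B=\lceil(\log k)^{\gamma/(4t)}\rceil$. For large $k$, Claim 1 provides $M=\Theta(\log k/\log\log k)$ functions, and we may take $M$ divisible by $b$. Put $z_a(x)=h_a(x)/B\in(0,1]$. For independent $X_1,\dots,X_t\sim p$, define
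$$\Psi(p)=\frac1M\sum_{a=1}^M\mathbb E\prod_{i<j}\big(z_a(X_i)-z_a(X_j)\big)^2.$$
If $p$ is $s$-sparse, two of the samples coincide, so $\Psi(p)=0$. If $p$ is $\alpha$-far, (3) and Claim 1 give
$$\Psi(p)\ge\Psi_0:=\tfrac12\alpha^sB^{-t^2}=\Omega\big((\log k)^{-\gamma t/4}\big).$$

**The scheme.** Expand $\prod_{i<j}(z_i-z_j)^2$ into its $O(1)$ monomials $\prod_iz_i^{d_i}$, and partition $[M]$ into blocks of size $b$. Assign $t$ fresh users to each pair of a monomial and a block $I$.

The $i$th of these users draws $A_i$ uniformly from $I$, and then draws a bit with mean $z_{A_i}(X_i)^{d_i}$. She sends the position of $A_i$ in $I$ and a randomized response of the bit with $\varepsilon=1$. The message has $\ell$ bits and is $1$-LDP. The number of users is
$$O(M/b)=O\left(\frac{\log k}{2^\ell\log\log k}\right).$$

**The test.** Debias the bits as in Algorithm 1. The statistic
$$b^t\,\mathbf 1\{A_1=\dots=A_t\}\prod_i\tilde Y_i$$
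has mean $\sum_{a\in I}\prod_i\mathbb Ez_a(X)^{d_i}$ and second moment $O(b^{t+1})$. Sum these independent statistics with the coefficients of their monomials, and divide by $M$. The result $\hat\Psi$ is an unbiased estimate of $\Psi(p)$, with
$$\operatorname{Var}\hat\Psi=O(b^t/M)=O\big((\log k)^{-\gamma t}\log\log k\big)=o(\Psi_0^2).$$
The server rejects if $\hat\Psi>\Psi_0/2$. By Chebyshev's inequality it errs with probability $o(1)$.

### 3.2 Lower bounds under communication constraints

Let $D=n2^\ell$. Associate with each symbol $x$ the $D$ numbers $W_i(y\mid x)$, rounded down to multiples of $1/D$. If $k\ge2s(D+1)^D$, some $2s$ symbols have the same rounded list.

A point mass on one of these symbols is $s$-sparse, and the uniform distribution on all $2s$ of them is $1/2$-far. For each user, the two message laws are within total variation distance $2^\ell/(2D)$. The joint laws are therefore within distance $1/2$, whereas a tester needs distance at least $0.8$.

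Hence $D\log(D+1)>\log(k/2s)$, which gives $n2^\ell=\Omega(\log k/\log\log k)$. This completes the proof of Theorem 2.

## A Proof of Lemma 3

Let $q(a,j)=p(h_a^{-1}(j))$. The vectors $\hat q_g-q$ are independent and centered. Each user contributes to one uniformly chosen coordinate, and $|\tilde Y_i|\le2/\varepsilon$. So each of these vectors has covariance matrix at most $\nu I$, where $\nu=4MB/(n_0\varepsilon^2)$.

Substitute $\hat q_g=q+(\hat q_g-q)$ in $\hat D_r$. This writes $\hat D_r-D_r$ as a sum of orthogonal terms, one for each nonempty subset of the first $r$ groups. The term for a subset of size $d$ is a multilinear form in $d$ of the centered vectors.

This form has at most $MB^d$ nonzero coefficients. Each coefficient is at most $1/M$ times the probability that $r-d$ samples have distinct hash values, and hence at most $P_{r-d}/M$. With $\xi=\nu B$, we obtain
$$\operatorname{Var}\hat D_r\le\frac1M\sum_{d=1}^r\binom rd\xi^dP_{r-d}^2.$$

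If $r$ is regular, then $P_{r-d}\le\eta^{1-d}P_{r-1}$ for $1\le d<r$, and $P_0=P_1\le\eta^{2-r}P_{r-1}$. Therefore
$$\frac{\operatorname{Var}\hat D_r}{(\eta P_{r-1})^2}\le\frac1M\sum_{d=1}^{s}\left(\frac{t\xi}{\eta^2}\right)^d+\frac{\xi^t}{M\eta^{2s}}.$$
The assumption on $n_0$ says that
$$\xi\le\frac1{30t^2}\min\left\{\eta^2M^{1/s},(M\eta^{2s})^{1/t}\right\}.$$
The variance ratio is thus at most $\sum_{d\ge1}(30t)^{-d}+1/(30t)\le1/(10t)$. Chebyshev's inequality and a union bound over $r$ finish the proof. ∎

## B Proof of Lemma 5

Put $\zeta=4s^2\alpha$, so that $2s\zeta\le1/4$. Let $T_s$ be the Chebyshev polynomial of degree $s$, and set
$$Q(z)=-T_s\left(\cos\frac\pi{2s}-\frac z\zeta\right).$$
This polynomial has $s$ simple roots in $[0,2\zeta)$, the smallest being $0$. Let $z_0=0$ and
$$z_i=\zeta\left(\cos\frac{\pi}{2s}-\cos\frac{i\pi}s\right)\qquad(1\le i\le s).$$
Then $z_0<\dots<z_s<2\zeta$, and $Q(z_i)=(-1)^{i+1}$ for $i\ge1$.

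Let $h$ be one minus the sum of the roots of $Q$, so $h\ge3/4$. Define $R(z)=(1-z/h)Q(z)$, and let $w_1(\theta),\dots,w_t(\theta)$ be the roots of $R-\theta/4$. Only the constant coefficient of this polynomial depends on $\theta$. So the roots sum to $1$, and by Newton's identities their power sums of order at most $s$ are constant.

On $[0,2\zeta]$ the factor $1-z/h$ lies in $[2/3,1]$. For $\theta\in(0,1]$, the polynomial $R-\theta/4$ therefore alternates in sign at $z_0,\dots,z_s$. This gives roots $w_i\in(z_{i-1},z_i)$ for $i\le s$, and the remaining root satisfies $w_t\ge1-2s\zeta\ge3/4$.

All roots are simple, including at $\theta=0$, where $w_1=0$. They are thus smooth in $\theta$, and they are monotone because $R'(w_i)w_i'=1/4$. The path is balanced.

Since $|T_s'|\le s^2$ on $[-1,1]$,
$$\frac14=R(w_1(1))\le|Q(w_1(1))|\le\frac{s^2w_1(1)}{\zeta}.$$
Hence $\min_jw_j(1)=w_1(1)\ge\alpha$.

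By Newton's identities again, $\sum_jw_j^t$ changes between the endpoints by $t\prod_jw_j(1)\le t(2\zeta)^s$ in absolute value. Each of $w_1^t,\dots,w_s^t$ changes by at most $(2\zeta)^t$. Consequently
$$\sum_j|w_j(1)^t-w_j(0)^t|\le t(2\zeta)^s+2s(2\zeta)^t\le2t(2\zeta)^s.\qquad∎$$

## C Testing with RAPPOR, and with public coins

**Testing by learning.** In RAPPOR [23], each user flips every bit of the indicator vector of her sample independently with probability $1/(e^{\varepsilon/2}+1)$. After debiasing, her report is the indicator vector plus noise. Given the sample, the noise coordinates are independent, centered and bounded by $O(1/\varepsilon)$.

Let $\tilde p$ be the average debiased report. For $|S|=s$, apply Hoeffding's inequality separately to the samples and to the noise. This gives
$$\Pr\big(|\tilde p(S)-p(S)|>\alpha/3\big)\le4e^{-cn\alpha^2\varepsilon^2/s}.$$
There are at most $(ek/s)^s$ such sets. With $n=O(s^2L/(\alpha^2\varepsilon^2))$ users, all these estimates are accurate with probability at least $0.9$. The server accepts if $\max_{|S|=s}\tilde p(S)>1-\alpha/2$.

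**Public coins.** Let $t=s+1$. The users share a uniformly random function $h:[k]\to[50t^2]$. Let $q$ be the law of $h(X)$. If $p$ is $s$-sparse, so is $q$.

Suppose that $p$ is $\alpha$-far. We always have $P_r(q)\le P_r(p)$, and $\mathbb E_hP_t(q)\ge0.99P_t(p)$. By Markov's inequality and (3), with probability at least $0.98$,
$$P_t(q)\ge\tfrac12P_t(p)\ge\tfrac\alpha2P_s(q),\qquad\text{and}\qquad P_t(q)>0.$$
Among $t$ distinct samples, one lies outside the $s$ heaviest symbols. So $P_t(q)\le t\operatorname{tail}_s(q)P_s(q)$, and $q$ is $\alpha/(2t)$-far.

Run Algorithm 1 three times on the hashed domain, with distance $\alpha/(2t)$, and take the majority. The total error is less than $0.1$, and the number of users is $\mathrm{poly}(s)/(\alpha^2\varepsilon^2)$.
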